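# Simpler Set Cover in the MPC Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Massively Parallel Computation (MPC) model measures an algorithm by the number of communication rounds it needs on machines of limited memory. Consider an unweighted Set Cover instance with $n$ elements and $m$ sets, and let $N=n+m$. Ji, Pai, Pemmaraju, and Sobel (ICDCN 2025) showed that an $O(\log n)$-approximation can be computed, with high probability, in $\tilde O(\log^{1.5}N)$ rounds of low-memory MPC and in $\tilde O(\log N)$ rounds of linear-memory MPC. We give a short proof of this theorem, including its refined round and memory bounds. Our algorithm has one loop: each set samples tuples of its elements with a probability that doubles in every iteration, and joins the cover when a sampled tuple is entirely uncovered. There is no degree threshold to test and no degree to estimate, so the MPC simulation is exact. The only outside results used are a Chernoff bound and MPC sorting and prefix sums.

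**Keywords:** Set Cover, Massively Parallel Computation, Random Sampling

## 1 Introduction

This paper gives a simpler proof of the round bounds of Ji, Pai, Pemmaraju, and Sobel [11] for SetCover in the MPC model. An instance consists of $m$ sets whose union has $n$ elements, and we want as few of the sets as possible with the same union. The computation runs in synchronous rounds on machines that each hold $W$ words of $O(\log N)$ bits, where $N=n+m$. In one round a machine computes locally and exchanges at most $W$ words with the others.

Distributed versions of the greedy algorithm achieve an $O(\log n)$-approximation in $O(\log^2N)$ rounds. The following improvement is the main result of [11]. Closely related bounds were found independently by Dhulipala, Dinitz, Łącki, and Mitrović [4]. Throughout, $\tilde O(\cdot)$ hides $\operatorname{poly}(\log\log N)$ factors, and *whp* means with probability at least $1-N^{-c}$ for any desired constant $c$.

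**Theorem (Informal Main Result).** *An $O(\log n)$-approximation for unweighted SetCover can be computed whp in*

- *$\tilde O(\log^{1.5}N)$ rounds with $W=\Theta(N^\delta)$, for any constant $0<\delta<1$, and*
- *$\tilde O(\log N)$ rounds with $W=\Theta(N)$.*

The proof in [11] imports the approximation guarantee of a threshold algorithm from [8]. It then replaces the threshold test by a sampling estimator, bounds the estimator's error, and needs the imported guarantee to survive that error. We use a different algorithm that needs none of these steps. Two short lemmas, 4.1 and 4.2, contain its probabilistic analysis, including the approximation ratio, and they serve both memory regimes.

### 1.1 SetCover in the MPC Model

Let $X$ be the ground set and $\mathcal S$ the collection of nonempty sets. The input is the list of the $I=\sum_{S\in\mathcal S}|S|$ *incidences* $(S,x)$ with $x\in S$, spread arbitrarily over the machines. Let $s$ be the largest set size and $t$ the largest number of sets containing one element, each raised to $2$ if it is smaller. The optimum satisfies $\mathrm{OPT}\ge n/s$. Logarithms are base 2, $\ell=\lceil\log\log N\rceil$, and $N$ is assumed to exceed a suitable constant. We consider two regimes.

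**Low-memory MPC:** $W=\Theta(N^\delta)$ for a constant $0<\delta<1$.

**Linear-memory MPC:** $W=\Theta(N)$.

A list of $\operatorname{poly}(N)$ records can be sorted, and its prefix sums computed, in $O(\log_W N)$ rounds whp, using total memory linear in its size [7]. A constant number of such calls suffices to aggregate records by key, to allocate space, or to join two lists on a key, in memory linear in the input plus the output. (For a join, sort by key, count the matching pairs, allocate a slot for each pair, and let the slot look up its two records.) We call all of these *basic operations*. Each takes $O(1/\delta)$ rounds with low memory and $O(1)$ rounds with linear memory. In particular, we may assume that $s$ and $t$ are known.

## 2 Technical Contributions

Our starting point is Algorithm 1, with parameters
$$L=2\lceil\log t\rceil,\qquad \sigma=\lceil\log s\rceil+1,\qquad T=\sigma L .$$

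> **Algorithm 1: SetCover by sampling tuples**
>
> Set $C\leftarrow\emptyset$ and $U_0\leftarrow X$. For iteration $j=0,1,\dots,T$:
>
> 1. Each set $S$ samples each tuple in $S^L$ independently with probability $q_j=2^{j-T}$. Each sample is a *ticket* of iteration $j$, *owned* by $S$.
> 2. A ticket *wins* if all $L$ of its entries lie in $U_j$.
> 3. Add the owners of the winning tickets to $C$. Let $U_{j+1}$ be the set of elements still uncovered.

Tuples may have repeated entries. Since $q_T=1$, the output $C$ is always a cover. The MPC implementation will generate only those tickets that still have a chance of winning.

### 2.1 Tuples in Place of Thresholds

Put $\tau_j=q_j^{-1/L}=2^{\sigma-j/L}$. A set with $d$ uncovered elements expects $q_jd^L=(d/\tau_j)^L$ winning tickets in iteration $j$. This is at least $t^2$ when $d\ge2\tau_j$, and at most $1/t^2$ when $d\le\tau_j/2$. So $\tau_j$ behaves like a greedy threshold that halves every $L$ iterations, although the algorithm never tests it.

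At the same time, the expected number of winners at most doubles from one iteration to the next. An element is therefore likely to be covered before many sets compete for it. This controls both the size of the cover and the memory needed to find it.

### 2.2 Graph Exponentiation Applied to Tickets

A ticket wins exactly when no earlier winner has an owner containing one of its entries. This rule defines a directed acyclic graph on tickets. Over $b$ consecutive iterations, the relevant part of the graph has depth less than $b$ and in-degree at most $2^b\operatorname{polylog}N$. For $b$ close to $\sqrt{\log N}$, the ancestors of a ticket fit on one low-memory machine, and repeated doubling collects them. With linear memory, we instead choose $b$ so that the whole graph fits on one machine.

### 2.3 Main Results

Each of the following algorithms returns an $O(\log s)$-approximation within the stated resources whp.

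| Result | Local memory | Rounds | Total memory | Counterpart in [11] |
|---|---|---|---|---|
| Theorem 4.5 | $\Theta(N^\delta)$ | $\tilde O\big(\delta^{-2}(1+\log s\log t/\sqrt{\log N})\big)$ | $O(I+N^{1+\delta})$ | Theorem 4.6 |
| Theorem 4.6 | $\Theta(N^\delta)$ | $\tilde O(\delta^{-2}\sqrt{\log s}\,\log t)$ | $O(I+N\operatorname{polylog}N)$ | Theorem 4.7 |
| Theorem 5.2 | $\Theta(N)$ | $O(\min\{\log s,\log t\}\log\log N)$ | $O(I+N\operatorname{polylog}N)$ | Theorem 5.2 |

Since $s,t\le N$, these imply the main result. The additive $1$ in the first row is implicit in [11]. The last row is slightly stronger than its counterpart, which has $\log s$ in place of the minimum.

## 3 Related Work

The algorithm simulated in [11] is due to Grunau, Mitrović, Rubinfeld, and Vakilian [8] and descends from that of Berger, Rompel, and Shor [2]. Its outer loop lowers a degree threshold, and its inner loop doubles a sampling probability. We keep the doubling. Our inequality (5) is a version of the fact, central to [8], that doubling covers an element only $O(1)$ times in expectation.

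Dhulipala et al. [4] also use two loops and a threshold test, which they analyze through an adversarial sampling process. They obtain the sharper ratio $(1+\epsilon)H_s$, where $H_s$ is the harmonic number. Their low-memory algorithm takes $\tilde O(\log s\sqrt{\log t})$ rounds with near-linear total memory. With $N\operatorname{polylog}N$ memory per machine they need $O(\log s)$ rounds, and they note that $O(\log N)$ rounds in that regime follow from [1]. We do not reprove these variants. Recent work on local computation [13] and awake complexity [10] retains the threshold algorithm and develops finer ways to handle its estimation errors.

Several other ingredients are borrowed. Graph exponentiation is due to Lenzen and Wattenhofer [12], and we combine it with sparsification following Ghaffari and Uitto [6] and [11]. The first step of Lemma 4.2 parallels Lemma 4.3 of [11]. Shrinking the batches to save memory appears in [11], and gathering a sparse batch on one machine appears in [5, 11]. Our graph on tickets resembles the dependency graph of greedy maximal independent set [3]. Choosing sets with a probability that grows steeply with their coverage is used in the private algorithm of Gupta et al. [9], and counting tuples to produce a power is an old device. We know of no earlier use of tuples to replace the threshold test in parallel SetCover.

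## 4 Low-Memory MPC Algorithm

We first analyze Algorithm 1 without reference to machines. Define
$$d_j(S)=|S\cap U_j|,\qquad r_j(S)=\Big(\frac{d_j(S)}{\tau_j}\Big)^L,\qquad \lambda_j(x)=\sum_{S\ni x}r_j(S),\qquad R_j=\sum_S r_j(S).$$
The tickets of iterations $j,j+1,\dots$ are independent of $U_j$. Given $U_j$, the expected number of winners in iteration $j$ is $r_j(S)$ for the set $S$, is $\lambda_j(x)$ for the sets containing $x$, and is $R_j$ overall.

We use three facts. Since $\tau_0\ge 2s$, $2^L\ge tL$, and $U_{j+1}\subseteq U_j$,
$$\lambda_0(x)\le t2^{-L}\le 1/L\qquad\text{and}\qquad\lambda_{j+1}(x)\le2\lambda_j(x).\tag{1}$$
An element stays uncovered only if none of its sets has a winner. As $1-q\le e^{-q}$,
$$\operatorname{Prob}[x\in U_{j+1}\mid U_j]\le e^{-\lambda_j(x)}.\tag{2}$$
Finally, every $\rho\ge0$ satisfies $\rho^L\le2\rho(\rho^L+2^{-L})$: the first summand suffices if $\rho\ge1/2$, and the second suffices otherwise. Taking $\rho=d_j(S)/\tau_j$ and summing over $S$ gives
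$$R_j\le\frac2{\tau_j}\sum_{x\in U_j}\sum_{S\ni x}\big(r_j(S)+2^{-L}\big)\le\frac{2}{\tau_j}\sum_{x\in U_j}\Big(\lambda_j(x)+\frac1L\Big).\tag{3}$$

**Lemma 4.1.** *Algorithm 1 returns a cover with $\mathbb E|C|\le(20\sigma+4)\,\mathrm{OPT}$.*

*Proof.* Let $u_j=\mathbb E|U_j|$. Given $U_j$, a set $S$ has no winner in iteration $j$ with probability at most $e^{-r_j(S)}$, and if it has one then $d_{j+1}(S)=0$. Since $\rho e^{-\rho^L}\le1$ for all $\rho\ge0$,
$$\mathbb E[d_{j+1}(S)\mid U_j]\le d_j(S)\,e^{-r_j(S)}\le\tau_j\le 2\tau_{j+1}.$$
Summing over an optimal cover, and using $u_0\le s\cdot\mathrm{OPT}$, we get
$$u_j\le2\tau_j\,\mathrm{OPT}\qquad(0\le j\le T).\tag{4}$$

Next let $j\ge1$, condition on $U_{j-1}$, and take $x\in U_{j-1}$. Let $\lambda=\lambda_{j-1}(x)$ and let $p$ be the probability that $x\in U_j$. By (2), $p(1+\lambda)\le pe^\lambda\le1$. So by (1), the expectation of $\lambda_j(x)\mathbf 1[x\in U_j]$ is at most $2\lambda p\le2(1-p)$. Summing over $x$ and removing the conditioning,
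$$\mathbb E\sum_{x\in U_j}\lambda_j(x)\le2(u_{j-1}-u_j).\tag{5}$$
For $j=0$ the left side is at most $u_0/L$, by (1).

Every set in $C$ owns a winner, so (3) and (5) give
$$\mathbb E|C|\le\sum_{j=0}^T\mathbb E R_j\le\frac{2u_0}{L\tau_0}+\sum_{j=0}^T\frac{2u_j}{L\tau_j}+\sum_{j=1}^T\frac{4(u_{j-1}-u_j)}{\tau_j}.$$
By (4), the first two terms total at most $4(T+2)\mathrm{OPT}/L\le(4\sigma+4)\mathrm{OPT}$. Split the last sum into the $\sigma$ ranges $iL<j\le(i+1)L$. In each range $\tau_j\ge\tau_{iL}/2$ and the numerators telescope, so the range contributes at most $8u_{iL}/\tau_{iL}\le16\,\mathrm{OPT}$. □

We simulate the iterations in *batches*, whose boundaries are fixed in advance. Consider the batch of iterations $a,\dots,a+b-1$, and put
$$D=2^{b+4\ell}.$$
Call a ticket of this batch *live* if all its entries lie in $U_a$. Only live tickets can win. The next lemma shows that there are few of them.

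**Lemma 4.2.** *Whp, (i) for every $x\in U_a$, the sets containing $x$ own at most $D/L$ live tickets in total, and (ii) there are at most $nD/\tau_a$ live tickets.*

*Proof.* Let $K=\log^2N$. By (1), $\lambda_a(x)>K$ requires $a\ge1$ and $\lambda_{a-1}(x)>K/2$. So by (2), except with probability $ne^{-K/2}$, every $x\in U_a$ has $\lambda_a(x)\le K$. Condition on such a $U_a$. Then $R_a\le4nK/\tau_a$ by (3).

The counts in (i) and (ii) are now sums of independent indicators. Since $q_a+\dots+q_{a+b-1}<2^bq_a$, their means are at most $2^bK$ and $2^b\cdot4nK/\tau_a$, respectively. Both bounds are at least $K$, because $\tau_a\le4n$. By the Chernoff bound, a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. A union bound finishes the proof, since $D\ge2^bK^2$ and $K\ge\max\{2L,8\}$. □

The *blocking graph* of the batch has the live tickets as its nodes. It has an arc $y\to z$ if $y$ belongs to an earlier iteration than $z$ and the owner of $y$ contains an entry of $z$. The entries of a live ticket are uncovered when the batch starts, so
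$$\text{a live ticket wins if and only if none of its in-neighbors wins.}\tag{6}$$
Every directed path has fewer than $b$ arcs, and hence (6) determines the winners. By Lemma 4.2, whp all in-degrees are at most $D$ and there are at most $nD^2/\tau_a$ arcs.

> **Algorithm 2: Simulation of one batch**
>
> 1. Generate the live tickets.
> 2. Build the blocking graph.
> 3. Find the winners using (6).
> 4. Add their owners to $C$ and compute $U_{a+b}$.

To make the approximation hold whp, we execute $\Theta(\log N)$ independent *runs* side by side and return the smallest cover. By Markov's inequality, each run is within twice the bound of Lemma 4.1 with probability at least $1/2$. The smallest cover is therefore an $O(\log s)$-approximation whp. Also whp, the conclusions of Lemma 4.2 hold in every batch of every run, and we assume this from now on. It remains to count rounds and memory.

**Lemma 4.3.** *If $D=O(W)$, then Lines 1, 2, and 4 can be executed for all runs with $O(1)$ basic operations and total memory $O(I)+(N+nD^2/\tau_a)\operatorname{polylog}N$.*

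*Proof.* Consider one run. Keep the incidences $(S,x)$ sorted by $S$, each with a bit saying whether $x\in U_a$. Prefix sums of these bits give $d_a(S)$ and rank the uncovered elements of $S$.

For Line 1 and each iteration $j$ of the batch, $S$ draws its number of live tickets from $\operatorname{Binomial}(d_a(S)^L,q_j)$ and is allocated space for them. By Lemma 4.2(i), it needs $O(D)$ words in all. It draws that many distinct, uniformly random tuples of ranks and looks up the corresponding elements. This is exactly the distribution prescribed by Algorithm 1.

For Line 2, mark each incidence $(S,x)$ such that $S$ owns a live ticket and $x$ is an entry of some live ticket. Join the marked incidences with the tickets owned by $S$, and then with the tickets having $x$ as an entry. The resulting pairs of tickets that are in increasing order of iteration are the arcs. By Lemma 4.2, there are at most $LnD/\tau_a$ entries, and each accounts for at most $D/L$ records in either join.

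For Line 4, mark the incidences of the sets that own winners, and take the OR of these marks at each element.

Separate copies of the input for all runs would cost $O(I\log N)$ words. To get $O(I)$, let the runs share one copy. Each run needs $O(1)$ bits per incidence, so the bits of all runs fit in $O(1)$ words and can be copied and ORed together. For the ranks, cut each set's list into blocks of $\lceil\log N\rceil$ incidences, the last possibly shorter, and store each run's prefix sums only at block boundaries. This takes $O(I+m\log N)$ words, and a rank lookup fetches one block. □

**Lemma 4.4.** *If $D^{3b}=O(W)$, then Line 3 can be executed with $O(1+\log b)$ basic operations and $O(nD^{3b}/\tau_a)$ memory per run.*

*Proof.* Let $A_h(z)$ be the set of arcs on paths of length at most $h$ that end at $z$. At most $D+\dots+D^{b-1}\le D^b$ nontrivial paths end at $z$, and each arc of $A_h(z)$ is the first arc of one of them. Hence $|A_h(z)|\le D^b$ for every $h$.

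Line 2 provides $A_1(z)$. The set $A_{2h}(z)$ is the union of $A_h(z)$ and the sets $A_h(y)$, where $y$ ranges over the tails of arcs in $A_h(z)$. Thus one join, with at most $D^{2b}$ output records per ticket, followed by removal of duplicates, doubles $h$. After $\lceil\log b\rceil$ doublings, the machine holding $z$ knows every arc into $z$ or into an ancestor of $z$, and it evaluates (6) locally. The memory bound follows from Lemma 4.2(ii) and $2b+1\le3b$. □

For $M\ge1$, let $\beta(M)=\max\{1,\lfloor\sqrt{(\log M)/(15\ell)}\rfloor\}$. Then
$$b\le\beta(M)\quad\Longrightarrow\quad D^{3b}=2^{3b(b+4\ell)}\le2^{15b^2\ell}\le\max\{M,2^{15\ell}\},\tag{7}$$
and $2^{15\ell}=\operatorname{polylog}N$.

**Theorem 4.5.** *In low-memory MPC, an $O(\log s)$-approximate set cover can be computed whp in $\tilde O\big(\delta^{-2}(1+\log s\log t/\sqrt{\log N})\big)$ rounds with $O(I+N^{1+\delta})$ total memory.*

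*Proof.* Use batches of length $b=\beta(N^{\delta/2})$, truncating the last. By (7), Lemmas 4.3 and 4.4 apply. Each batch takes $O(\ell/\delta)$ rounds, and the total memory is $O(I)+N^{1+\delta/2}\operatorname{polylog}N$. The number of batches is
$$\Big\lceil\frac{T+1}{b}\Big\rceil=O\Big(1+\log s\log t\sqrt{\frac{\ell}{\delta\log N}}\Big).\qquad\square$$

### 4.1 Near-Linear Total Memory

The factor $1/\tau_a$ in Lemma 4.2(ii) leaves room for long batches early on. Let the batch starting at iteration $a$ have length $b(\tau_a)$, for a nondecreasing function $b(\cdot)$, and truncate the last batch. Over any other batch, the values $1/b(\tau_j)$ sum to at least $1$. At most $L$ iterations have $\tau_j\in[2^i,2^{i+1})$, so the number of batches is at most
$$1+\sum_{j=0}^T\frac1{b(\tau_j)}\le1+L\sum_{i=0}^{\sigma}\frac1{b(2^i)}.\tag{8}$$

**Theorem 4.6.** *In low-memory MPC, an $O(\log s)$-approximate set cover can be computed whp in $\tilde O(\delta^{-2}\sqrt{\log s}\,\log t)$ rounds with $O(I+N\operatorname{polylog}N)$ total memory.*

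*Proof.* Take $b(\tau)=\beta(\tau^{\delta/2})$. Since $1\le\tau_a\le4n$, (7) gives $D^{3b}=O(W)$ and $D^{3b}/\tau_a\le\operatorname{polylog}N$. Lemmas 4.3 and 4.4 give the memory bound and $O(\ell/\delta)$ rounds per batch. For $i\ge1$ we have $1/b(2^i)=O(\sqrt{\ell/(\delta i)})$, so by (8) there are $O(L\sqrt{\sigma\ell/\delta})$ batches. □

## 5 Faster Simulation in Linear-Memory MPC

With linear memory we execute Line 3 by sending the entire blocking graph to one machine. This alone gives $O(\log t\log\log N)$ rounds, which suffices for the main result. The following observation is needed only for the bound in terms of $s$.

**Lemma 5.1.** *At most $\mathrm{OPT}$ elements lie in more than $s^2N/n$ sets.*

*Proof.* There are at most $sN$ incidences, so there are at most $n/s\le\mathrm{OPT}$ such elements. □

**Theorem 5.2.** *In linear-memory MPC, an $O(\log s)$-approximate set cover can be computed whp in $O(\min\{\log s,\log t\}\cdot\log\log N)$ rounds with $O(I+N\operatorname{polylog}N)$ total memory.*

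*Proof.* For each element counted in Lemma 5.1, choose one set containing it and delete the element. This costs at most $\mathrm{OPT}$ sets. Run the algorithm on the remaining instance with $\min\{t,s^2N/n\}$ in place of $t$. We keep the values of $n$, $N$, and $s$, which remain valid upper bounds. Writing $g=\log(N/n)>0$, we now have both $L=O(\log t)$ and $L=O(\sigma+g)$.

Choose the batch lengths by
$$b(\tau)=\begin{cases}\lfloor(g+\log\tau)/4\rfloor&\text{if }g+\log\tau\ge16\ell,\\ 1&\text{otherwise.}\end{cases}$$
In the first case $D^2=2^{2b+8\ell}\le N\tau_a/n\le4N$. The blocking graph then has at most $N$ nodes and $N$ arcs, so each run sends its graph to a machine of its own, which evaluates (6). In the second case $D=\operatorname{polylog}N$, the graph has no arcs, and every live ticket wins. By Lemma 4.3, a batch of either kind takes $O(1)$ rounds within the stated memory.

By (8), there are at most $1+LH$ batches, where $H=\sum_{i=0}^\sigma1/b(2^i)$. A term of $H$ equals $1$ if $g+i<16\ell$, and is at most $8/(g+i)$ otherwise. Hence
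$$H=O(\ell+\log\sigma)=O(\ell)\qquad\text{and}\qquad H\le\frac{16\ell(\sigma+1)}{g}.$$
The first bound gives $LH=O(\ell\log t)$. If $g\le\sigma$, then $L=O(\sigma)$, and the first bound also gives $LH=O(\ell\sigma)$. If $g>\sigma$, then $L=O(g)$, and the second bound gives $LH=O(\ell\sigma)$. Since $\sigma=O(\log s)$, the theorem follows. □

## 6 Conclusion and Future Work

Sampling tuples lets a single doubling probability both lower the greedy threshold and break symmetry among sets. Because each ticket depends on only $O(\log t)$ elements, the process can be simulated exactly, and the three bounds of [11] follow from three choices of batch length.

Two questions remain. Can a similar process handle weighted SetCover with an equally short analysis? Can the blocking graph be evaluated over much longer batches, bringing the low-memory round complexity below $\tilde O(\log^{1.5}N)$?
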